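# Hidden Exponential Tails in Linear Factor Models, with an Application to Earnings Risk

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how accurately the tail exponent of one latent factor can be estimated when independent factors outnumber the measurements. Factors have exponential or thinner tails, as log shocks do when shocks in levels are Pareto. Divide each signed column of loadings by the exponent of the corresponding tail, and let $g\in(0,1]$ be the gauge of one of these vectors in the convex hull of all of them. Suppose that its tail satisfies a second-order condition with parameter $\rho$ and that its column is proportional to no other. The minimax rate for the exponent is then $N^{-\rho/(2\rho+2-g)}$, up to a factor $N^{o(1)}$. No smoothness condition is needed, characteristic functions may vanish, and there may be more than $L(L+1)/2$ factors for $L$ measurements. The same rate holds with unknown loadings if columns are separated, every exponential tail satisfies the second-order condition, and the hull surrounds the origin. We compute $g$ in the permanent-transitory earnings model.

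**JEL codes:** C13, C14.

**Keywords:** Factor models, deconvolution, Pareto exponent, minimax rate, earnings dynamics.

## 1 Introduction

Let $\mathbf Y=\mathbf{AX}$, where $\mathbf Y$ collects $L$ measurements and $\mathbf X$ collects $K$ independent latent factors. Bonhomme and Robin (2008, BR hereafter) estimate up to $L(L+1)/2$ factor densities in this model when $\mathbf A$ is known. In their application to log earnings, the estimates reproduce the center of the wage growth distribution but miss its tails. They also point out that the risk of large shocks matters for savings and insurance. This paper asks how much the data can reveal about the tail of each factor.

Log earnings growth has approximately exponential tails, which are Pareto tails in levels (Guvenen *et al.*, 2021). A sum inherits the smallest exponent of its terms, so the tails of earnings growth do not separate permanent from transitory risk. Indeed, the exponent of a factor need not be the exponent of any linear combination of the measurements. Estimating the density first is unpromising, because its rate can be logarithmic (Fan, 1991).

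For an observed variable, Hall (1982) and Hall and Welsh (1984) establish the optimal rate $N^{-\rho/(2\rho+1)}$. The closest work on latent variables is Virta *et al.* (2024). They give conditions under which tail estimators keep their limit laws when applied to estimated independent components. This requires invertible mixing, which is impossible when $K>L$. Zhang *et al.* (2023) and Boulin and Bücher (2025) study tail dependence in factor models with power tails. Comte and Kappus (2015) and Capitao-Miniconi *et al.* (2024) improve density estimation from repeated measurements. The latter use analyticity to allow for zeros, and obtain logarithmic rates.

We show that one number, the *visibility* $g$ of a tail, determines the rate for its exponent. Visibility is the value of a linear program, and the rate is
$$N^{-\rho/(2\rho+2-g)+o(1)}.$$
When $g=1$ this is the rate of direct observation. When $g<1$ the tail is hidden by the others, but the rate is still polynomial. Under the assumptions of Section 2, one estimator attains these rates for all exponents of interest at once. The lower bound holds even if the loadings and all other factor distributions are known. Under the rank condition of BR, we also obtain the rates for exponential moments.

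Several tools are borrowed. Removing factors by differentiating a log characteristic function is classical (Kagan *et al.*, 1973, Székely and Rao, 2000), as is using such derivatives to recover loadings (Goyal *et al.*, 2014). Beare and Toda (2022) read Pareto exponents from poles. Polyanskiy *et al.* (2017) derive minimax exponents from the three-lines theorem. Nolde and Wadsworth (2022) describe light-tailed extremes by gauge functions. Our lower bound adapts the perturbation of Hall and Welsh (1984).

Sections 2 to 4 cover the model, identification and estimation. Section 5 states the rates, Section 6 applies them to earnings, and Section 7 lists what remains open. Proofs are in the appendix.

## 2 Model and assumptions

### 2.1 Model

Fix $L\ge2$, $\rho>0$ and a large constant $\Lambda$. We observe $N$ independent copies of $\mathbf Y=\sum_{k=1}^K\mathbf A_kX_k$.

**Assumption A1** *The factors are independent and centered, $K\le\Lambda$, and $1/\Lambda\le|\mathbf A_k|\le\Lambda$. Each of the $2K$ tails has an exponent $\lambda_k^\pm\in[1/\Lambda,\Lambda]\cup\{\infty\}$ such that*
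$$\Pr(\pm X_k>x)\le\Lambda(1+x)^\Lambda e^{-\lambda_k^\pm x},\qquad x\ge0.$$
*For an infinite exponent, the right-hand side is replaced by $\Lambda e^{-x^2/\Lambda}$.*

A *model* $P$ specifies the loadings, the factor distributions and the exponents. We call the tail of $\pm X_k$ *regular* if its exponent $\lambda$ is finite and
$$\left|\Pr(\pm X_k>x)-p(x)e^{-\lambda x}\right|\le\Lambda e^{-(1+\rho)\lambda x},\qquad x\ge0.\tag{1}$$
Here $p$ is an unknown polynomial whose degree and coefficients are bounded by $\Lambda$ in absolute value, and whose leading coefficient is at least $1/\Lambda$.

**Remark 1.** For constant $p$, (1) is the usual second-order Pareto condition on $e^{\pm X_k}$. The Laplace, normal, normal mixture and integer-shape Gamma designs of BR have tails that are regular or have infinite exponents.

### 2.2 Assumptions

The class $\mathcal P$ consists of the models satisfying A1 and a chosen one of the next two assumptions. In each case $J$ is the set of tails to be estimated.

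**Assumption A2 (known loadings)** *The matrix $\mathbf A$ and the set $J$ are given. Tails in $J$ are regular, have unknown exponents, and belong to columns that are proportional to no other column. The remaining exponents are given, and serve only as bounds in A1.*

**Assumption A2′ (unknown loadings)** *Neither $K$, $\mathbf A$ nor the exponents are given. The lines spanned by any two columns make an angle of at least $1/\Lambda$. All tails with finite exponents are regular, and $J$ is the set of these tails. The hull $\mathcal B$ defined below contains the ball of radius $1/\Lambda$ about the origin.*

Define the *tail vectors* $\mathbf v_1,\dots,\mathbf v_{2K}$ as the vectors $\pm\mathbf A_k/\lambda_k^\pm$, which are zero when the exponent is infinite. They do not depend on how factors are scaled. Let $\mathcal B$ be their convex hull. The *visibility* of a nonzero tail vector is its gauge in $\mathcal B$:
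$$g_j=\min\Big\{\sum_ic_i:\ c_i\ge0,\ \sum_ic_i\mathbf v_i=\mathbf v_j\Big\}
=\max\big\{\boldsymbol\theta^{\mathrm T}\mathbf v_j:\ \boldsymbol\theta^{\mathrm T}\mathbf v_i\le1\text{ for all }i\big\}.\tag{2}$$
The two expressions agree by linear programming duality, and $0<g_j\le1$.

**Remark 2.** If all tails with finite exponents are regular, then $\sup\{z:\mathbb Ee^{z\boldsymbol\theta^{\mathrm T}\mathbf Y}<\infty\}=1/\max_i\boldsymbol\theta^{\mathrm T}\mathbf v_i$. The exponents of observable linear combinations therefore reveal only $\mathcal B$. A vector with $g_j<1$ can be stretched slightly without changing any of them.

### 2.3 Examples

**Example 1: Repeated measurements.** Let $Y_\ell=X+U_\ell$ for $\ell=1,\dots,L$. The right tail of $X$ has visibility $\min\{1,\sum_\ell\lambda_{U_\ell}^+/\lambda_X^+\}$.

**Example 2: The spatial model of BR.** Here $Y_\ell=X_\ell+\beta\sum_{m\ne\ell}X_m+U_\ell$ for $\ell=1,2,3$, with $\beta\notin\{0,1\}$. Let all tails of the common factors have exponent $\lambda_X$, and all tails of the errors have exponent $\lambda_U$. By symmetry the common factors share one visibility. If it is below one, $\mathcal B$ is the octahedron generated by the errors. Hence
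$$g=\min\{1,(1+2|\beta|)\lambda_U/\lambda_X\}.$$
This covers $\beta=-2$, where the rank condition of BR fails.

## 3 Identification of tail exponents

### 3.1 Notation

Let $M_k(z)=\mathbb Ee^{zX_k}$ and $\kappa_k=\log M_k$. Derivatives of $\kappa_k$ of positive order are single-valued meromorphic functions. Put
$$\Theta(P)=\{\boldsymbol\theta\in\mathbb R^L:\boldsymbol\theta^{\mathrm T}\mathbf v_i<1\text{ for all }i\}.$$
For complex $\mathbf t$ with $\operatorname{Re}\mathbf t\in\Theta(P)$, we have
$$M_P(\mathbf t):=\mathbb Ee^{\mathbf t^{\mathrm T}\mathbf Y}=\prod_kM_k(\mathbf t^{\mathrm T}\mathbf A_k).$$
When one tail is under discussion, we relabel factors and change signs so that it is the right tail of $X_1$. We then write $\lambda$, $\mathbf v$ and $g$ without indices.

**Lemma 1** *Let this tail be regular, and let $\nu=1+\deg p$. Then $G(z)=(\lambda-z)^\nu M_1(z)$ extends holomorphically to $-\lambda_1^-<\operatorname{Re}z<(1+\rho)\lambda$, and $G(\lambda)>0$. For $\delta>0$ and $-1/(2\Lambda)\le\operatorname{Re}z\le(1+\rho)\lambda-\delta$, we have $|G(z)|\le C(1+|z|)^{\nu+1}$, where $C$ depends only on $\Lambda,\rho,\delta$.*

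### 3.2 Identifying restrictions

For each $m\ne1$, take a unit vector $\mathbf u_m\perp\mathbf A_m$ with $\mathbf u_m^{\mathrm T}\mathbf A_1=\operatorname{dist}(\mathbf A_1,\mathbb R\mathbf A_m)>0$. The derivative $\mathbf u_m^{\mathrm T}\nabla$ removes factor $m$ from $\log M_P$. A suitable multiple $D$ of $(\mathbf A_1^{\mathrm T}\nabla)\prod_{m\ne1}(\mathbf u_m^{\mathrm T}\nabla)$ therefore satisfies
$$D\log M_P(\mathbf t)=\kappa_1^{(d)}(\mathbf t^{\mathrm T}\mathbf A_1),\tag{3}$$
where $d\ge1$ is the order of $D$. The rank condition of BR says that the matrices $\mathbf A_k\mathbf A_k^{\mathrm T}$ are linearly independent. Under it, their equation (13) gives (3) with an operator of order $d=2$.

By Lemma 1, $\kappa_1^{(d)}(z)=(\log G)^{(d)}(z)+\nu(d-1)!\,(\lambda-z)^{-d}$. Since $M_1>0$ on $[0,\lambda)$, equation (3) identifies $\lambda$ as the first positive singularity of $\kappa_1^{(d)}$. If a circle $\Gamma$ surrounds $\lambda$ and $G$ has no zeros in its closed disc, then
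$$\frac1{2\pi i}\oint_\Gamma z^d\kappa_1^{(d)}(z)\,dz=(-1)^dd!\,\nu\lambda.\tag{4}$$

## 4 Estimation

Let $\widehat M(\mathbf t)=N^{-1}\sum_ne^{\mathbf t^{\mathrm T}\mathbf Y_n}$. Its variance is at most $M_P(2\operatorname{Re}\mathbf t)/N$. This suggests the weight
$$w_P(\mathbf t)=e^{-|\mathbf t|^2}M_P(2\operatorname{Re}\mathbf t)^{-1/2}\quad\text{if }2\operatorname{Re}\mathbf t\in\Theta(P),$$
with $w_P=0$ elsewhere. Integrals below are taken where their weights are positive. Define
$$\Delta_N(P)=\int_{\mathbb C^L}|\widehat M-M_P|\,w_P .$$
The estimator is any measurable $\widehat P\in\mathcal P$ with $\Delta_N(\widehat P)\le\inf_{\mathcal P}\Delta_N+1/N$. It has no threshold or bandwidth, but it uses $\Lambda$ and $\rho$.

Such an estimator exists. Each $\Delta_N(P)$ is continuous in the data, and $C(\mathbb R^{LN})$ is separable and metrizable under locally uniform convergence. The infimum can thus be taken over a fixed countable subset of $\mathcal P$.

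**Direction of integration.** BR evaluate their identity along lines $\mathbf t=z\boldsymbol\theta/\boldsymbol\theta^{\mathrm T}\mathbf A_1$ and recommend $\boldsymbol\theta=\mathbf A_1$. For tails, the useful direction is the maximizer in (2). It keeps the variance finite for $0\le\operatorname{Re}z<g\lambda/2$, and no direction stays longer in the region $2\operatorname{Re}\mathbf t\in\Theta(P)$. This choice is also equivariant under invertible linear transformations of the measurements.

## 5 Asymptotic theory

### 5.1 Tail exponents

Define
$$\gamma_j=\frac{\rho}{2\rho+2-g_j},\qquad
\Delta(P,\widetilde P)=\int_{\mathbb C^L}|M_P-M_{\widetilde P}|\min(w_P,w_{\widetilde P}).$$
Under A2, the tails of two models are matched by their labels. Under A2′, each statement comparing two models asserts that there is a bijection between their nonzero tail vectors for which it holds.

**Lemma 2** *Assume A1 and either A2 or A2′. For every $\sigma>0$ there is $\xi_0>0$ with the following property. If $P,\widetilde P\in\mathcal P$, $0<\xi\le\xi_0$ and $\Delta(P,\widetilde P)\le\xi$, then*
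$$|\mathbf v_j-\widetilde{\mathbf v}_j|\le\xi^{2\gamma_j(P)-\sigma}\quad\text{for all }j\in J.$$

The data control $\kappa_1^{(d)}$ up to $\operatorname{Re}z=g\lambda/2$, and condition (1) continues it up to $\operatorname{Re}z=(1+\rho)\lambda$. The exponent $2\gamma$ is the harmonic measure of the first line as seen from the pole. The proof shows that zeros and rapid decay of the transforms do not lower this exponent.

**Theorem 1** *Assume A1 and either A2 or A2′. For every $\sigma>0$,*
$$\sup_{P\in\mathcal P}\Pr\nolimits_P\Big(|\widehat{\mathbf v}_j-\mathbf v_j|>N^{-\gamma_j(P)+\sigma}\text{ for some }j\in J\Big)\to0 .$$

With known loadings, the errors in $\mathbf v_j$ and in the exponent are of the same order.

**Theorem 2** *Fix any nonzero loadings, any exponents, and a tail with finite exponent and visibility $g$. Let $\gamma=\rho/(2\rho+2-g)$. For $\Lambda$ large enough, there are $c>0$ and models $P_0,P_N$ such that, for large $N$:*

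1. *Both satisfy A1 with these loadings, and all their tails with finite exponents are regular.*
2. *$P_0$ has the given exponents. $P_N$ differs from it only in the distribution of $X_1$ and in the exponent $\lambda$, and $\lambda(P_N)\to\lambda(P_0)$.*
3. *Every estimator $\widehat\lambda$ satisfies $\max_{P\in\{P_0,P_N\}}\Pr_P\big(|\widehat\lambda-\lambda(P)|\ge cN^{-\gamma}\big)\ge1/4$.*

The power of $N$ in Theorem 1 is thus optimal at every configuration of loadings and exponents. Knowing the loadings and the other distributions would not raise it.

### 5.2 Exponential moments

The moments of the shock in levels, $M_1(z)=\mathbb E(e^{X_1})^z$, are governed by the same number $g$.

**Theorem 3** *Assume A1, A2 and the rank condition of BR, and let the right tail of $X_1$ be in $J$. Fix $z>0$ and put*
$$\gamma(z)=\min\Big\{\frac12,\ \frac{1+\rho-z/\lambda}{2\rho+2-g}\Big\}.$$
*Let $\widehat M_1$ be the transform of $X_1$ under $\widehat P$. For every $\sigma>0$,*
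$$\Pr\nolimits_P\big(|\widehat M_1(z)-M_1(z)|>N^{-\gamma(z)+\sigma}\big)\to0$$
*uniformly over $P\in\mathcal P$ with $\lambda\ge z+1/\Lambda$. Conversely, for $z<\lambda$, Theorem 2 holds with $M_1(z)$ and $\gamma(z)$ replacing $\lambda$ and $\gamma$ in item 3.*

The rate is therefore $N^{-1/2+o(1)}$ exactly when $z\le g\lambda/2$.

## 6 Application to earnings dynamics

### 6.1 Model

Log earnings residuals over $T\ge4$ periods are the sum of a fixed effect, a random walk and a white noise. Their first differences are
$$Y_t=\varepsilon_t+\eta_t-\eta_{t-1},\qquad t=2,\dots,T.$$
We take the $\varepsilon_t$ to be i.i.d. and the $\eta_t$ to be i.i.d., with all four tails regular and their exponents unknown. We keep $\eta_1$ and $\eta_T$, which BR normalize to zero, because they affect visibility. The estimator minimizes $\Delta_N$ over the models of this form that satisfy A1.

### 6.2 Results

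**Corollary 1** *Suppose that both tails of $\varepsilon_t$ have exponent $\lambda_\varepsilon$ and both tails of $\eta_t$ have exponent $\lambda_\eta$. The rate bounds of Theorems 1 and 2 hold for each of the four exponents, within the stationary model, with*
$$g_\varepsilon=\min\Big\{1,\Big\lfloor\frac T2\Big\rfloor\frac{\lambda_\eta}{\lambda_\varepsilon}\Big\},\qquad
g_\eta=\min\Big\{1,\frac{2\lambda_\varepsilon}{\lambda_\eta}\Big\}.$$

A large permanent shock in the middle of the panel can be imitated by a run of transitory shocks reaching one end of it. A longer panel makes such a run less likely. With the ten years used by BR, the permanent tails are fully visible if and only if $\lambda_\varepsilon\le5\lambda_\eta$.

A large transitory shock can be imitated by two permanent shocks of opposite signs. If $\lambda_\eta>2\lambda_\varepsilon$, no fixed panel length restores the rate of direct observation.

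## 7 Conclusion

Regular exponential tails of latent factors can be estimated at polynomial rates, without the smoothness and rank conditions used for densities. The power of $N$ is set by the position of the tail vector in a convex hull.

Two questions remain. We have not determined the factor $N^{o(1)}$ between the upper and lower bounds. The estimator also solves an infinite-dimensional minimization problem, and we make no claim about its computation or its finite-sample performance.

## References

BEARE, B.K., and A.A. TODA (2022): "Determination of Pareto Exponents in Economic Models Driven by Markov Multiplicative Processes," *Econometrica*, 90.

BONHOMME, S., and J.-M. ROBIN (2008): "Generalized Nonparametric Deconvolution with an Application to Earnings Dynamics," October version. Published in *Review of Economic Studies*, 77 (2010).

BOULIN, A., and A. BÜCHER (2025): "Structured Linear Factor Models for Tail Dependence," arXiv:2507.16340.

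CAPITAO-MINICONI, J., E. GASSIAT, and L. LEHÉRICY (2024): "Deconvolution of Repeated Measurements Corrupted by Unknown Noise," arXiv:2409.02014.

COMTE, F., and J. KAPPUS (2015): "Density Deconvolution from Repeated Measurements without Symmetry Assumption on the Errors," *Journal of Multivariate Analysis*, 140.

FAN, J. (1991): "On the Optimal Rates of Convergence for Nonparametric Deconvolution Problems," *Annals of Statistics*, 19.

GOYAL, N., S. VEMPALA, and Y. XIAO (2014): "Fourier PCA and Robust Tensor Decomposition," *Proceedings of STOC*.

GUVENEN, F., F. KARAHAN, S. OZKAN, and J. SONG (2021): "What Do Data on Millions of U.S. Workers Reveal about Lifecycle Earnings Dynamics?" *Econometrica*, 89.

HALL, P. (1982): "On Some Simple Estimates of an Exponent of Regular Variation," *Journal of the Royal Statistical Society B*, 44.

HALL, P., and A.H. WELSH (1984): "Best Attainable Rates of Convergence for Estimates of Parameters of Regular Variation," *Annals of Statistics*, 12.

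KAGAN, A.M., Y.V. LINNIK, and C.R. RAO (1973): *Characterization Problems in Mathematical Statistics*. Wiley.

NOLDE, N., and J.L. WADSWORTH (2022): "Linking Representations for Multivariate Extremes via a Limit Set," *Advances in Applied Probability*, 54.

POLYANSKIY, Y., A.T. SURESH, and Y. WU (2017): "Sample Complexity of Population Recovery," *Proceedings of COLT*.

RANSFORD, T. (1995): *Potential Theory in the Complex Plane*. Cambridge University Press.

SZÉKELY, G.J., and C.R. RAO (2000): "Identifiability of Distributions of Independent Random Variables by Linear Combinations and Moments," *Sankhyā A*, 62.

VIRTA, J., N. LIETZÉN, L. VIITASAARI, and P. ILMONEN (2024): "Latent Model Extreme Value Index Estimation," *Journal of Multivariate Analysis*, 202.

ZHANG, X., J. BLANCHET, Y. MARZOUK, V.A. NGUYEN, and S. WANG (2023): "Wasserstein-based Minimax Estimation of Dependence in Multivariate Regularly Varying Extremes," arXiv:2312.09862.

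# APPENDIX

## A Proof of Lemma 1

Integration by parts gives
$$M_1(z)=1+z\int_0^\infty e^{zx}\Pr(X_1>x)\,dx-z\int_0^\infty e^{-zx}\Pr(-X_1>x)\,dx.$$
Substitute (1) in the first integral. The term $p(x)=\sum_ip_ix^i$ contributes $z\sum_ip_i\,i!\,(\lambda-z)^{-i-1}$. The integral of the remainder and the second integral are holomorphic on the stated open strip, and uniformly bounded on the stated closed strip. Finally, $G(\lambda)=\lambda(\nu-1)!\,p_{\nu-1}>0$. ∎

## B Proof of Lemma 2

We use the Poisson inequality for a strip (see Ransford, 1995, Chapter 4). If $f$ is holomorphic near the strip $a\le\operatorname{Re}z\le b$ and bounded on it, then at interior points
$$\log|f(z)|\le\int\log|f|\,d\omega_z.\tag{B1}$$
The harmonic measure $\omega_z$ is a probability on the two boundary lines. Its density is positive, and continuous jointly in $z$ and the boundary point. The left line has mass $(b-\operatorname{Re}z)/(b-a)$.

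**(i) Passing to a subsequence.** Take any sequence with $\Delta(P_n,\widetilde P_n)\le\xi_n\to0$. It suffices to find a subsequence along which the conclusion eventually holds. We drop the index $n$, and constants do not depend on it.

Choose a subsequence on which the numbers of factors, the positions of the infinite exponents and the degrees in (1) are constant. Require also that columns, exponents, polynomial coefficients and factor distributions converge, which is possible by compactness and tightness. The limits $P_\infty,\widetilde P_\infty$ belong to $\mathcal P$. By A1 the transforms converge locally uniformly. By Lemma 1 and Vitali's theorem, so do the functions $G$.

Visibilities converge too. Under A2, each tail vector is its limit times a scalar tending to one, so this follows from (2). Under A2′ it follows because the hulls converge and contain a fixed ball.

Let $\Omega=\{\mathbf t:2\operatorname{Re}\mathbf t\in\Theta(P_\infty)\cap\Theta(\widetilde P_\infty)\}$. This is a convex open set containing zero. On its compact subsets, both weights are eventually bounded below. The mean value property and Cauchy's estimates give
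$$\partial^\alpha(M_P-M_{\widetilde P})=O(\xi)\quad\text{locally uniformly on }\Omega,\text{ for every multi-index }\alpha.\tag{B2}$$
Now fix a tail of $P$ in $J$, taken to be the right tail of $X_1$.

**(ii) Matching the column.** This step is needed only under A2′. Consider all columns of $\widetilde P$ and all columns of $P$ except $\mathbf A_1$. For each, choose a unit vector orthogonal to it whose inner product with $\mathbf A_1$ is the distance from $\mathbf A_1$ to the line it spans.

Apply the product of the $d_0$ corresponding directional derivatives to $\log M_P-\log M_{\widetilde P}$ near zero. Only factor 1 of $P$ survives. If $q$ is the product of the distances, (B2) yields
$$q\,\kappa_1^{(d_0)}(\mathbf t^{\mathrm T}\mathbf A_1)=O(\xi).$$
The limit of $\kappa_1^{(d_0)}$ is not identically zero, since it has a pole. Hence $q=O(\xi)$. By the angle condition, all but at most one of the distances are bounded below. So the line spanned by some column $\widetilde{\mathbf A}_1$ of $\widetilde P$ passes within $O(\xi)$ of $\mathbf A_1$.

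Rescale this column, and its factor inversely, so that $|\widetilde{\mathbf A}_1-\mathbf A_1|=O(\xi)$. This leaves $M_{\widetilde P}$ and the tail vectors unchanged, and A1 and (1) hold with a larger fixed $\Lambda$. Then replace $\widetilde{\mathbf A}_1$ by $\mathbf A_1$. This preserves (B2) and moves tail vectors by $O(\xi)$, which is negligible because $2\gamma_j<1$. In treating this tail, we may therefore assume $\widetilde{\mathbf A}_1=\mathbf A_1$.

**(iii) Matching the limits.** Construct $D$ as in (3), removing the other columns of both models. Its coefficients are bounded, because those lines stay away from $\mathbf A_1$. The expression
$$(M_PM_{\widetilde P})^d\,D(\log M_P-\log M_{\widetilde P})$$
is a polynomial in the two transforms and their derivatives, and it vanishes when these coincide. Write $S=\kappa_1^{(d)}-\widetilde\kappa_1^{(d)}$. By (3) and (B2),
$$\big(M_P(\mathbf t)M_{\widetilde P}(\mathbf t)\big)^d\,S(\mathbf t^{\mathrm T}\mathbf A_1)=O(\xi)\quad\text{locally uniformly on }\Omega.\tag{B3}$$

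In the limit $S=0$, so $\widetilde M_1$ equals $M_1$ times the exponential of a polynomial. The right tail of $\widetilde X_1$ is either regular or has infinite exponent. Comparing first positive singularities shows that it is regular, with the same $\nu$ and the same limiting exponent $\lambda_\infty$.

Apply this to every tail in $J$, and again with the models exchanged. The two limits have the same nonzero tail vectors, which gives the matching in the lemma. It also gives $\Theta(P_\infty)=\Theta(\widetilde P_\infty)$.

**(iv) Controlling zeros.** Let $g$ be the limiting visibility, and let $\boldsymbol\theta$ attain the maximum in (2) for $P_\infty$. For small $\delta>0$ put
$$a=(1-\delta)g\lambda_\infty/2,\qquad b=(1+\rho-\delta)\lambda_\infty,\qquad \mathbf t(z)=z\boldsymbol\theta/\boldsymbol\theta^{\mathrm T}\mathbf A_1 .$$
Then $\mathbf t(z)^{\mathrm T}\mathbf A_1=z$ and $2\mathbf t(a)\to(1-\delta)\boldsymbol\theta\in\Theta(P_\infty)$. For some $\delta'>0$, the segment $\mathbf t([-\delta',a+\delta'])$ thus eventually lies in a fixed compact subset of $\Omega$.

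Let $Z(z)=M_P(\mathbf t(z))M_{\widetilde P}(\mathbf t(z))$. Since $|Z(z)|\le Z(\operatorname{Re}z)$, this function is uniformly bounded on $-\delta'\le\operatorname{Re}z\le a$. Also $Z(0)=1$. Applying (B1) on this strip at zero gives $\int\log^-|Z|\,d\omega_0\le\int\log^+|Z|\,d\omega_0\le C$. Hence, for each $R>0$,
$$\int_{-R}^R\log^-|Z(a+iy)|\,dy\le C_R.\tag{B4}$$

**(v) Continuing to the pole.** Define
$$F(z)=(1+z)^{-m}\big[G(z)\widetilde G(z)(\lambda-z)(\widetilde\lambda-z)\big]^dS(z).$$
The function $G^d(\log G)^{(d)}$ is a polynomial in $G$ and its derivatives. By Lemma 1 and Cauchy's estimates, for a large fixed integer $m$, $F$ is holomorphic near $a\le\operatorname{Re}z\le b$ and uniformly bounded there.

On $I_R=\{a+iy:|y|\le R\}$, (B3) gives $|F|\le C_R\,\xi\,|Z|^{-d}$. Let $z$ range over a compact subset of the open strip. By (B1) and (B4),
$$\log|F(z)|\le\omega_z(I_R)\log\xi+C_R .$$
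Choose $R$ so that the rest of the left line has harmonic measure at most $\delta$ for all these $z$. Then, on that compact set,
$$|F(z)|\le C\,\xi^{(b-\operatorname{Re}z)/(b-a)-\delta}.\tag{B5}$$

**(vi) Locating the pole.** Let $\Gamma$ be the circle $|z-\lambda_\infty|=\delta\lambda_\infty$. For small $\delta$ it lies in the open strip, and the limits of $G$ and $\widetilde G$ have no zeros in its closed disc. For large $n$, (4) therefore applies to both models, and $|S|\le C|F|$ on $\Gamma$. Subtracting the two versions of (4) gives
$$|\lambda-\widetilde\lambda|\le C\xi^{r(\delta)},\qquad r(\delta)=\frac{\rho-2\delta}{1+\rho-\delta-(1-\delta)g/2}-\delta .$$
As $\delta\to0$, $r(\delta)\to2\gamma_j(P_\infty)$. Fix $\delta$ so that the gap is below $\sigma/2$. Since $\gamma_j(P_n)\to\gamma_j(P_\infty)$ and $\xi_n\to0$, the claimed bound holds for large $n$. There are finitely many tails, so it holds for all of them at once. ∎

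## C Proof of Theorem 1

The variance bound of Section 4 gives $\mathbb E_P\Delta_N(P)\le\pi^LN^{-1/2}$. So $\Delta_N(P)\le N^{-1/2}\log N$ with probability at least $1-\pi^L/\log N$. On that event, for large $N$,
$$\Delta(P,\widehat P)\le\Delta_N(P)+\Delta_N(\widehat P)\le3N^{-1/2}\log N=:\xi_N .$$
Lemma 2 bounds each error by $\xi_N^{2\gamma_j-\sigma}$. This is at most $N^{-\gamma_j+\sigma}$ for large $N$, uniformly over $\mathcal P$. ∎

## D Proof of Theorem 2

**(i) The two models.** Under $P_0$, let
$$X_k=(E_k^+-1)/\lambda_k^+-(E_k^--1)/\lambda_k^-,$$
where the $E_k^\pm$ are independent standard exponentials. Indexing them by tails, we have $\mathbf Y=\sum_i\mathbf v_i(E_i-1)$. Every tail with finite exponent is exactly exponential beyond some point, so it is regular. In particular, $W=\lambda X_1$ has density $f_0(x)=c_0e^{-x}$ beyond some $x_0\ge0$. Throughout, $\lambda$ denotes $\lambda(P_0)$.

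For a small constant $\vartheta\in(0,1)$, put
$$x_1=\frac{\log N}{2\rho+2-g},\qquad\tau=\vartheta e^{-\rho x_1}=\vartheta N^{-\gamma}.$$
Fix a bounded $h$ supported on $[x_0,x_0+1]$ with $\int h=0$ and $\int xh=1$. Under $P_N$, give $W$ the density $f_0+h_1+h_2$, where
$$h_1(x)=c_0e^{-x}\big[(1-\tau)e^{\tau(x-x_1)}-1\big]\mathbf 1\{x>x_1\},\qquad
h_2=-\frac{c_0\tau e^{-x_1}}{1-\tau}\,h .$$
For large $N$ this is a centered probability density.

Beyond $x_1$, its survival function is $c_0e^{-\tau x_1}e^{-(1-\tau)x}$. On $[x_0+1,x_1]$, its survival function differs from that expression by at most
$$c_0e^{-x}\tau(x_1-x)\le(c_0/\rho)e^{-(1+\rho)x}.$$
So A1 and (1) hold under $P_N$ with exponent $(1-\tau)\lambda$, for a constant $\Lambda$ independent of $N$.

We also have $|h_1(x)|\le c_0\tau(1+x-x_1)e^{-x+\tau(x-x_1)}$ for $x>x_1$. Therefore
$$\int h_1^2/f_0\le C\tau^2e^{-x_1},\qquad\int h_2^2/f_0\le C\tau^2e^{-2x_1}.\tag{D1}$$
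We claim that the two laws of $\mathbf Y$ satisfy
$$\chi^2\le C\tau^2e^{-(2-g)x_1}=C\vartheta^2/N.\tag{D2}$$
If $g=1$, this follows from (D1) by data processing.

**(ii) Splitting off an exponential noise.** Let $g<1$, and take a minimizer $\mathbf v=\sum_ic_i\mathbf v_i$ in (2). It gives no weight to either tail of $X_1$. Otherwise, moving those terms to the left and rescaling would lower $\sum_ic_i$.

Let $E=\min_{i:c_i>0}E_i/c_i$, which is exponential with rate $\sum_ic_i=g$. By lack of memory, $E$ is independent of the vector $(E_i-c_iE)_{i:c_i>0}$. Consequently
$$\mathbf Y=\mathbf v(W+E)+\mathbf V,$$
where $W,E,\mathbf V$ are independent and only the law of $W$ differs between the models. It suffices to bound the divergence between the two laws of $W+E$.

Let $k$ be the density of $E$. For $y\ge x_0+1$, we have $(f_0*k)(y)\ge ce^{-gy}$. Moreover, once $\tau<(1-g)/2$,
$$|(h_1*k)(y)|\le ge^{-gy}\mathbf 1\{y>x_1\}\int e^{gx}|h_1(x)|\,dx
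\le C\tau e^{-(1-g)x_1}e^{-gy}\mathbf 1\{y>x_1\}.$$
Hence $\int(h_1*k)^2/(f_0*k)\le C\tau^2e^{-(2-g)x_1}$. By Cauchy–Schwarz, $\int(h_2*k)^2/(f_0*k)\le\int h_2^2/f_0$. Together with (D1), this proves (D2).

**(iii) Testing.** By (D2), for small $\vartheta$ the laws of the two samples are within $1/2$ in total variation. The two exponents differ by $\lambda\vartheta N^{-\gamma}$. Le Cam's two-point inequality gives item 3 with $c=\lambda\vartheta/2$. ∎

## E Proof of Theorem 3

For the upper bound, repeat Appendix B with the second-order operator of BR, so that $S=\kappa_1''-\widetilde\kappa_1''$. Transforms of centered variables are at least one at real arguments. Thus (B3) gives $S=O(\xi)$ on $[0,a+\delta']$.

If $z>a+\delta'$, the bracket in the definition of $F$ is bounded below on $[a+\delta',z]$, because $z<\lambda_\infty$. There (B5) gives $|S|\le C\xi^{(b-z)/(b-a)-\delta}$.

Both $\kappa_1$ and $\widetilde\kappa_1$ vanish at zero together with their first derivatives. Integrating twice and taking $\delta$ small gives $|M_1(z)-\widetilde M_1(z)|\le\xi^{2\gamma(z)-\sigma}$ for large $n$. The subsequence argument makes this uniform, and Appendix C then applies.

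For the lower bound, let $\zeta=z/\lambda\in(0,1)$. In the two models of Appendix D, the values of $M_1(z)=\mathbb Ee^{\zeta W}$ differ by
$$c_0e^{-(1-\zeta)x_1}\Big[\frac{1-\tau}{1-\tau-\zeta}-\frac1{1-\zeta}\Big]+O(\tau e^{-x_1})\asymp N^{-(1+\rho-\zeta)/(2\rho+2-g)}.$$
This settles the case $\zeta\ge g/2$.

If $\zeta<g/2$, perturb $f_0$ instead by $\vartheta N^{-1/2}h_3$. Here $h_3$ is bounded, supported on $[x_0,x_0+1]$, and orthogonal to $1$ and $x$ but not to $e^{\zeta x}$. Then $\chi^2\le C\vartheta^2/N$, while $M_1(z)$ moves by a nonzero multiple of $N^{-1/2}$. ∎

## F Proof of Corollary 1

Let $\mathbf e_2,\dots,\mathbf e_T$ be the coordinate vectors, and put $\mathbf e_1=\mathbf e_{T+1}=0$. The column of $\varepsilon_t$ is $\mathbf e_t$, and that of $\eta_t$ is $\mathbf e_t-\mathbf e_{t+1}$. The constraints in the maximum in (2) read
$$|\theta_t|\le\lambda_\varepsilon,\qquad|\theta_t-\theta_{t+1}|\le\lambda_\eta,\qquad\theta_1=\theta_{T+1}=0.$$

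Let $t_0=\lfloor T/2\rfloor+1$. The largest feasible $\theta_{t_0}$ is $x=\min\{\lambda_\varepsilon,\lfloor T/2\rfloor\lambda_\eta\}$, attained by $\theta_t=\max\{0,x-\lambda_\eta|t-t_0|\}$. The largest feasible $\theta_2-\theta_3$ is $\min\{\lambda_\eta,2\lambda_\varepsilon\}$, attained with $\theta_3=-\theta_2$ and all other coordinates zero. So the tails of $\varepsilon_{t_0}$ and $\eta_2$ have visibilities $g_\varepsilon$ and $g_\eta$.

For the upper bound, let $J$ consist of these four tails. Since $T\ge4$, their columns are proportional to no others. Appendix B uses the given exponents outside $J$ only to conclude, in step (iii), that the limits share their tail vectors. Here stationarity gives that conclusion, so Lemma 2 and Theorem 1 apply.

For the lower bound, apply the perturbation of Appendix D to all shocks of one type, one period at a time. If the relevant visibility is one, (D1) bounds each step. Otherwise use
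$$\mathbf e_t=\sum_{s=t}^T(\mathbf e_s-\mathbf e_{s+1})=-\sum_{s=1}^{t-1}(\mathbf e_s-\mathbf e_{s+1}).$$
The shorter sum writes a tail vector of $\varepsilon_t$ as a positive combination of transitory tail vectors, with total weight at most $g_\varepsilon$. Similarly, when $g_\eta<1$, a tail vector of $\eta_t$ is a positive combination of at most two permanent tail vectors, with total weight at most $g_\eta$.

Step (ii) of Appendix D needs the exponential form only for the factors in the combination, and these are unperturbed. A smaller total weight only improves its bound. So (D2) holds at each of the at most $T$ steps. Summing the total variation distances and taking $\vartheta$ small completes the proof. ∎
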